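# Extended Stochastic Gradient MCMC Is a Gaussian Quantizer: A 27 Percent Law and Sharp Mini-Batch Thresholds for Bayesian Variable Selection

Claude

*Autonomous unpublished manuscript*

## Summary

The extended stochastic gradient Langevin dynamics algorithm of Song, Sun, Ye and Liang selects variables while reading only $n$ of $N$ observations per iteration. This paper determines, for linear regression, what its model frequencies converge to. For $n\prec N/\log N$ the algorithm computes an optimal quantizer of the mini-batch least squares estimator. With uncorrelated predictors it includes a null variable with frequency 27.03%, or 54.05% if signs are also resampled. For every fixed design covariance, selection consistency has a sharp threshold at $n=a_*N/\log N$, where $a_*$ is a quantization constant between 0.404 and 0.75. Uniform recovery of the posterior model probabilities has a second sharp threshold, at $n=8N\log\log N/\log N$.

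*Some key words:* Median probability model; Phase transition; Quantization; Subsampling.

## 1. Introduction

Stochastic gradient Langevin dynamics (Welling & Teh, 2011) replaces the gradient of the log-posterior by an unbiased mini-batch estimate. The work relevant here falls into three groups. The first proves consistency under a decaying learning rate and bounds the bias under a constant one (Teh et al., 2016; Paulin & Whalley, 2026). The second shows that subsampling can rarely save much total computation (Nagapetyan et al., 2017; Johndrow et al., 2020). The third adds latent variables attached to individual observations or subjects, for which an unbiased gradient is still available (Loaiza-Maya et al., 2023; Baek et al., 2024).

Song et al. (2020) brought variable selection into this framework. They treat the model indicator as a latent variable and draw it from its conditional posterior given $N/n$ copies of a mini-batch. Their theory suggests that the model frequencies are correct once $n$ is much larger than the number $p$ of variables. However, the indicator is shared by all observations, so the log-likelihood with the indicator summed out is not additive over the data, and its mini-batch gradient is biased. The consistency results above then do not identify the limit with the posterior. The lower bounds on computation do not say what the limit is, or for which $n$ it is correct.

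This paper identifies the limit and answers both questions with sharp constants. The continuous parameter turns out to act as a codebook, and the model indicator as a code for the noise in the current mini-batch. The frequency 27% that results is the constant of Kelley (1939), which also governs optimal grouping and quantization of a normal variable (Cox, 1957; Max, 1960; Lloyd, 1982). That scalar optimization problem is classical. To our knowledge, its role in this algorithm and the two thresholds are new.

## 2. A Brief Review of Extended Stochastic Gradient Langevin Dynamics

Let the data $X_N=\{(y_i,z_i):i\le N\}$ follow

$$y_i=z_i^T\beta^*+\varepsilon_i,\qquad \varepsilon_i\sim N(0,1),\qquad E z_iz_i^T=\Sigma, \tag{1}$$

where $\Sigma$ is $p\times p$ with unit diagonal. Let $S_*$ be the support of $\beta^*$. The coefficient vector is parameterized as the elementwise product $\theta*\gamma$, with $\theta\in\mathbb R^p$ and $\gamma\in\Gamma^p$, and the model is the support of $\gamma$. The *plain* algorithm has $\Gamma=\{0,1\}$. The implementation of Song et al. (2020) also randomizes the sign of $\theta_j$ when variable $j$ is added or deleted. We model this by the *signed* algorithm, with $\Gamma=\{-1,0,1\}$.

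Under the prior $\pi(\theta,\gamma)$ the pairs $(\theta_j,\gamma_j)$ are independent. We have $\gamma_j\ne0$ with probability $\lambda$, the nonzero values being equally likely, and $\theta_j\mid\gamma_j\sim N(0,\sigma^2_{|\gamma_j|})$. The joint posterior is denoted by $\pi_*$.

Let $K=N/n$, and let $\hat\beta$ be the least squares estimator, with residuals $r_i$. For a list $B$ of $n$ indices, the log-likelihood of the duplicated mini-batch is, up to a constant,

$$\ell_B(b)=-\frac K2\sum_{i\in B}\{(y_i-z_i^Tb)^2-r_i^2\}.$$

**Algorithm 1** (Song et al., 2020). At iteration $t$:

(i) Draw $n$ indices $B_t$ uniformly with replacement.

(ii) Draw $\gamma_1^{(t)},\dots,\gamma_m^{(t)}$ from $\pi(\gamma\mid\theta^{(t)},B_t)\propto\pi(\theta^{(t)},\gamma)\exp\ell_{B_t}(\theta^{(t)}*\gamma)$.

(iii) With $\zeta_{t+1}\sim N(0,I_p)$, set
$$\theta^{(t+1)}=\theta^{(t)}+\frac{\epsilon_{t+1}}{2m}\sum_{k=1}^m\nabla_\theta\{\log\pi(\theta^{(t)},\gamma_k^{(t)})+\ell_{B_t}(\theta^{(t)}*\gamma_k^{(t)})\}+\epsilon_{t+1}^{1/2}\zeta_{t+1}.$$

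In practice step (ii) is carried out by a short Markov chain. We take the draws to be exact, except in Section 4.

The convergence theorems of Song et al. (2020) assume that $\pi(\theta\mid X_N)$ is strongly log-concave with a constant of order $N$. For model frequencies they also assume a uniform likelihood gap between the two best models. Neither condition holds on $\mathbb R^p$ here: the posterior density is bounded below by a multiple of $\exp\{-\|\theta\|^2/(2\sigma_0^2)\}$, and all models tie at $\theta=0$.

## 3. The Limit of the Extended Stochastic Gradient Langevin Dynamics Algorithm

We first identify the limit for a fixed dataset. Define

$$F(\theta)=E_B\log\sum_\gamma\pi(\theta,\gamma)\exp\ell_B(\theta*\gamma). \tag{2}$$

Let $\nu_*$ be the law obtained by drawing $\theta$ from the density proportional to $e^F$, then $B$ independently, and then $\gamma$ from $\pi(\gamma\mid\theta,B)$.

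**Lemma 1.** *Let $\epsilon_t=\epsilon_0t^{-\kappa}$ with $0<\kappa<1$. For any dataset, starting point and $m\ge1$, and any bounded continuous $\rho$,*
$$\frac1{mT}\sum_{t=1}^T\sum_{k=1}^m\rho(\theta^{(t)},\gamma_k^{(t)})\stackrel p\to\nu_*(\rho)\qquad(T\to\infty).$$

Write $\hat\pi(S)$ for the $\nu_*$-probability of model $S$, and put $\hat\pi_j=\nu_*(\gamma_j\ne0)$. These are the long-run frequencies that the algorithm reports. We study them as $N\to\infty$ under conditions (A.1)–(A.3) of the Appendix. The conditions require a sub-Gaussian design, bounded coefficients, a mild restriction on $\lambda$, and
$$\delta_N^2:=(p+\log N)\log N/n\to0 .$$
Here $x\prec y$ means $x/y\to0$, and $c,C$ are positive constants that may change from line to line.

Given a coupling of $B$ with $\xi\sim N(0,I_p)$, call a law $\nu$ of $(\theta,\gamma,B,\xi)$ *admissible* if it extends the coupling and $\theta$ is independent of $(B,\xi)$. The law $\nu_*$ becomes admissible on drawing $\xi$ given $B$. Put

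$$w=n^{1/2}\Sigma^{1/2}(\theta*\gamma-\hat\beta),\qquad \Psi(\nu)=E\|\xi-w\|^2+\frac2K\mathcal I(\nu), \tag{3}$$

where $\mathcal I(\nu)$ is the expected Kullback–Leibler divergence from the prior of the conditional law of $(\theta,\gamma)$ given $(B,\xi)$.

**Lemma 2.** *Assume (A.1)–(A.3). There is an event $\mathcal E_N$, determined by the $z_i$ and $\varepsilon_i$ and of probability tending to one, on which the coupling can be chosen so that every admissible $\nu$ satisfies*
$$\Psi(\nu_*)\le(1+C\delta_N)\Psi(\nu)+C\delta_Np .$$

The first term of $\Psi$ is the distortion incurred when a $N(\hat\beta,\Sigma^{-1}/n)$ vector, which stands for the mini-batch estimator, is approximated by $\theta*\gamma$. The codebook $\theta$ must be chosen without seeing the mini-batch, whereas the code $\gamma$ may depend on it. Lemma 2 says that the algorithm solves this quantization problem asymptotically optimally, paying an entropy cost for each coordinate of $\theta$ that it holds in place.

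### 3.1. A 27 percent law

Let $Z\sim N(0,1)$, with density $\phi$, distribution function $\Phi$ and upper tail $\bar\Phi$. Put $V=|\mu|+Z$ for the plain algorithm and $V=|\mu+Z|$ for the signed one. Let $\tau=\tau(\mu)$ be the unique positive solution of $E(V\mid V>\tau)=2\tau$, and set

$$q(\mu)=P(V>\tau),\qquad h(\mu)=4\tau^2q(\mu). \tag{4}$$

At $\mu=0$ the equation is $\phi(\tau)=2\tau\bar\Phi(\tau)$, so $\tau(0)\approx0.6120$. Hence $q(0)\approx0.2703$ and $h(0)\approx0.4049$ for the plain algorithm. Both values double for the signed algorithm.

**Theorem 1.** *Assume (A.1)–(A.3), where $p$ may grow with $N$, and let $n\log N/N\to a\in[0,\infty)$.*

*(i) If $\Sigma=I_p$ and $\mu_j=n^{1/2}\beta_j^*$, then for every $\eta>0$,*
$$\frac1p\sum_{j:\,|h(\mu_j)-a|\ge\eta}\big|\hat\pi_j-q(\mu_j)\,I\{h(\mu_j)>a\}\big|\stackrel p\to0 .$$

*(ii) If all off-diagonal entries of $\Sigma$ equal a fixed $\varrho\in(0,1)$, and $p\to\infty$, $|S_*|\prec p$ and $a\ne h(0)$, then*
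$$\frac1p\sum_{j\notin S_*}\big|\hat\pi_j-q(0)\,I\{h(0)>a\}\big|\stackrel p\to0 .$$

For $n\prec N/\log N$, part (i) with small $\eta$ covers all variables, and the limit does not depend on the prior. It is unchanged by a sparsity prior $\lambda=(p+1)^{-c}$, however large the constant $c$. Part (ii) treats the covariance used in the simulations of Song et al. (2020).

Consider the median probability rule (Barbieri & Berger, 2004) in this regime. For the plain algorithm, $q(\mu)>1/2$ exactly when $|\mu|>(2/\pi)^{1/2}$. With uncorrelated predictors the rule therefore thresholds the coefficients at $\{2/(\pi n)\}^{1/2}$, a level set by $n$ and not by $N$. For the signed algorithm $q(0)>1/2$, so the rule selects all but a vanishing fraction of the null variables.

### 3.2. Selection consistency

Now let $\Sigma$ be arbitrary. For $A\subseteq S_*^c$ define

$$H_A=p-\inf_{v,u}E\min_{\gamma\in\Gamma^p}\|\xi-\Sigma^{1/2}(v+u*\gamma)\|^2,\qquad a_*=\max_{A\ne\emptyset}\frac{H_A}{|A|}, \tag{5}$$

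where $v$ is supported on $S_*$ and $u$ on $A$. Thus $H_A$ is the amount of mini-batch noise that the null variables in $A$ can encode, and $H_\emptyset=0$.

**Theorem 2.** *Assume (A.1)–(A.3), with $p,\Sigma,\lambda,\beta^*$ fixed and $|S_*|<p$. Let $n\log N/N\to a\in[0,\infty]$.*

*(i) If $a>a_*$, then $\hat\pi(S_*)\stackrel p\to1$.*

*(ii) If $a<a_*$, then $P\{\hat\pi(S_*)<1-c\}\to1$ for some $c>0$. If $j\notin S_*$ and $a<h(0)/(\Sigma^{-1})_{jj}$, then $P(\hat\pi_j>c)\to1$ for some $c>0$.*

*(iii) We have $h(0)\le a_*\le1-|\Gamma|^{-2}$, and $a_*=h(0)$ when $\Sigma=I_p$.*

Parts (i) and (ii) locate the threshold at $n=a_*N/\log N$. By part (iii), $a_*$ lies in $[0.404,3/4]$ for the plain algorithm and in $[0.809,8/9]$ for the signed one, whatever the correlations and the signal strength. In particular, every mini-batch size $n=N^{1-c}$ is inconsistent.

### 3.3. Posterior model probabilities

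A sampler should also reproduce the posterior when the evidence is borderline. Put
$$d_N=\sup_{\beta^*}\max_S|\hat\pi(S)-\pi(S\mid X_N)|,$$
where the supremum is over $\max_j|\beta_j^*|\le C_0$, with the design and the errors held fixed.

**Theorem 3.** *Assume (A.1)–(A.3), with $p,\Sigma,\lambda$ fixed, and consider the plain algorithm.*

*(i) If $\liminf n\log N/(N\log\log N)>8$, then $d_N\stackrel p\to0$. Moreover, the total variation distance between the laws of $(\theta,\gamma)$ under $\nu_*$ and $\pi_*$ tends to zero in probability, uniformly in $\beta^*$.*

*(ii) If $\limsup n\log N/(N\log\log N)<8$, then $P(d_N>c)\to1$ for some $c>0$.*

Part (i) validates the algorithm with a vanishing sampling fraction and without log-concavity. Part (ii) shows that the required size cannot be reduced for any $\Sigma$. The saving is only asymptotic, since $8\log\log N/\log N>1$ for $10\le N\le2\times10^{11}$.

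## 4. An Illustrative Example

One might hope that a short Markov chain in step (ii) removes the effect by not adapting fully to the mini-batch. Take the plain algorithm with $p=1$, $\beta^*=0$ and $m=1$. Replace step (ii) by one Metropolis–Hastings step targeting $\pi(\gamma\mid\theta^{(t)},B_t)$, started from the previous model. If the variable is absent, a birth is proposed with probability $\omega_b$. If it is present, a death is proposed with probability $\omega_d$. Otherwise the model is kept.

**Proposition 1.** *Assume (A.1)–(A.3) and $n\prec N/\log N$, and fix $\omega_b,\omega_d\in(0,1]$. With the learning rate of Lemma 1, the long-run inclusion frequency exists, and as $N\to\infty$ it converges in probability to*
$$\frac{\omega_b\bar\Phi(\tau)}{\omega_b\bar\Phi(\tau)+\omega_d\Phi(\tau)},$$
*where $\tau$ is the unique positive solution of $\omega_d\phi(\tau)=2\tau\bar\Phi(\tau)$.*

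Table 1. *Limiting inclusion frequency of a null variable. Its posterior inclusion probability tends to zero.*

| $(\omega_b,\omega_d)$ | $(0.01,1)$ | $(1,1)$ | $(1/3,1/3)$ | $(1,1/2)$ |
|---|---|---|---|---|
| Frequency | 0.004 | 0.270 | 0.441 | 0.577 |

The limit is continuous in $(\omega_b,\omega_d)$. It tends to 0 as $\omega_b\to0$ and to 1 as $\omega_d\to0$. Every value in $(0,1)$ can thus be produced by tuning the proposal, although each of these steps has the correct Hastings ratio.

## 5. Discussion

This paper has shown that a model indicator drawn from a duplicated mini-batch encodes the noise of that mini-batch. With uncorrelated predictors, holding a null coefficient at the best quantization level gains $h(0)N/(2n)$ in log-likelihood and costs about $(\log N)/2$ in entropy. Equating the two gives the first threshold.

The results concern linear regression with known variance, no cap on the model size, and the limit $T\to\infty$ under a decaying learning rate. They do not cover the simulations of Song et al. (2020), which use $p>n$, a constant learning rate and short inner chains. In those runs a given absent variable is proposed far less often than a given present one. Proposition 1 suggests that this may be why no false selections were seen, but we have not proved it.

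## Appendix

### A.1. Proof of Lemma 1

We prove a more general statement that also covers Section 4. Let the finitely valued $s_t=(B_t,\gamma_1^{(t)},\dots,\gamma_m^{(t)})$ be drawn from $P_{\theta^{(t)}}(s_{t-1},\cdot)$. Suppose the transition matrix $P_\theta$ is locally Lipschitz in $\theta$ and has a unique invariant law, and let a bar denote the average under that law. Write step (iii) as $\theta+\epsilon g(\theta,s)/2+\epsilon^{1/2}\zeta$. We show that averages of a bounded continuous $\rho(\theta,s)$ converge to the mean of $\bar\rho$ under the invariant law of the diffusion with generator $(\bar g^T\nabla+\Delta)/2$. The argument follows Lamberton & Pagès (2002), with the Poisson equation device of Benveniste et al. (1990).

For $b=\theta*\gamma$,
$$\theta^T\nabla_\theta\ell_B(\theta*\gamma)=K\sum_{i\in B}z_i^Tb\,(y_i-z_i^Tb)\le K\sum_{i\in B}y_i^2/4 .$$
So $\theta^Tg\le C-c\|\theta\|^2$ and $\|g\|\le C(1+\|\theta\|)$, with constants depending on the data. Hence $\sup_tE\|\theta^{(t)}\|^2<\infty$.

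Let $\rho$ be continuous with compact support. The equation $\hat\rho-P_\theta\hat\rho=\rho-\bar\rho$ has a continuous, compactly supported solution. Thus $(\rho-\bar\rho)(\theta^{(t)},s_t)$ is the sum of a bounded martingale difference, a telescoping term, and $(P\hat\rho)(\theta^{(t+1)},s_t)-(P\hat\rho)(\theta^{(t)},s_t)$. The last term tends to zero in mean by uniform continuity. Therefore

$$T^{-1}\sum_{t\le T}(\rho-\bar\rho)(\theta^{(t)},s_t)\stackrel p\to0, \tag{6}$$

and the moment bound extends this to bounded continuous $\rho$.

For $\varphi\in C_c^\infty$, Taylor expansion writes $\varphi(\theta^{(t+1)})-\varphi(\theta^{(t)})$ as $\epsilon_{t+1}(g^T\nabla\varphi+\Delta\varphi)/2$, plus a martingale difference of variance $O(\epsilon_t)$, plus a remainder of mean absolute value $O(\epsilon_t^2)$. Divide by $T\epsilon_{t+1}$ and sum. The left side is $O(T^{\kappa-1})$ by summation by parts, and the martingale has variance $O(T^{\kappa-1})$.

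Together with (6), this shows that every limit point of the tight empirical measures of $\theta^{(t)}$ annihilates the generator. Such a measure is invariant for the diffusion, by Echeverría's theorem (Ethier & Kurtz, 1986, Theorem 4.9.17). The diffusion is nondegenerate and does not explode, so its invariant law is unique. For exact draws, differentiating (2) gives $\bar g=\nabla F$, and the invariant density is proportional to $e^F$. ∎

### A.2. Proof of Lemma 2

The following conditions are used throughout.

**(A.1)** The pairs $(z_i,\varepsilon_i)$ in (1) are independent and identically distributed, with $\varepsilon_i$ independent of $z_i$. The matrix $\Sigma$ is nonsingular, $x_i=\Sigma^{-1/2}z_i$ has sub-Gaussian norm at most $C_0$, and $\max_j|\beta_j^*|\le C_0$, for a constant $C_0>0$.

**(A.2)** The constants $\sigma_0,\sigma_1>0$ are fixed, $\lambda\le1/2$, and $\log(1/\lambda)\prec K+\log N$.

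**(A.3)** $(p+\log N)\log N\prec n\le N$.

*Step 1: the data.* Put $\bar W=N^{-1}\sum x_ix_i^T$ and $\Omega=N^{-1}\sum r_i^2x_ix_i^T$. Let $\mathcal E_N$ be the event that

$$\begin{gathered}\max_i\|x_i\|^2\le C(p+\log N),\qquad\max_i(\varepsilon_i^2+r_i^2)\le C\log N,\\ \|\bar W-I\|+\|\Omega-I\|\le C\delta_N,\qquad N\|\Sigma^{1/2}(\hat\beta-\beta^*)\|^2\le p(\log N)^{1/2}.\end{gathered} \tag{7}$$

We check that $P(\mathcal E_N)\to1$. The bounds on $x_i$ and $\varepsilon_i$ are union bounds. For weights $\alpha_i$ independent of the design, Bernstein's inequality on a $1/4$-net of the sphere gives, with probability tending to one,
$$\Big\|\sum_i\alpha_i(x_ix_i^T-I)\Big\|\le C\{\|\alpha\|_2(p+\log N)^{1/2}+\|\alpha\|_\infty(p+\log N)\}.$$
So $\bar W$ and $N^{-1}\sum\varepsilon_i^2x_ix_i^T$ are within $C\delta_N$ of $I$. Given the design, $r_i-\varepsilon_i$ is centred normal with variance $x_i^T\bar W^{-1}x_i/N$, so $\max|r_i-\varepsilon_i|\le C\delta_N$ with probability tending to one. Then $|r_i^2-\varepsilon_i^2|\le C\delta_N(1+\varepsilon_i^2)$, which gives the bounds on $r_i$ and $\Omega$. The last bound follows from Markov's inequality for a $\chi_p^2$ variable.

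*Step 2: the mini-batch.* Fix data in $\mathcal E_N$. With $G_B=n^{-1/2}\sum_{i\in B}r_ix_i$ and $W_B=n^{-1}\sum_{i\in B}x_ix_i^T$,
$$\ell_B(\theta*\gamma)=K(G_B^Tw-w^TW_Bw/2),$$
and $EG_B=0$ by the normal equations. We claim that, for a suitable coupling,

$$E\|G_B-\xi\|^2\le Cp\delta_N^2,\qquad P(\|W_B-I\|>C\delta_N)\le N^{-10}. \tag{8}$$

Theorem 1 of Bonis (2020) concerns the normalized sum of $n$ independent copies of a centred $X\in\mathbb R^p$ with identity covariance. It bounds the squared 2-Wasserstein distance to $N(0,I_p)$ by $196\,p^{1/2}\|E(XX^T\|X\|^2)\|_F/n$. For $X=\Omega^{-1/2}r_ix_i$ with $i$ uniform, we have $\|X\|^2\le Cn\delta_N^2$, so this bound is at most $Cp\delta_N^2$. Since also $\|\Omega^{1/2}-I\|_F^2\le Cp\delta_N^2$, the first claim follows.

The matrix Bernstein inequality (Tropp, 2012) concerns a sum of independent centred symmetric $p\times p$ matrices of norm at most $R$, whose second moments sum to a matrix of norm $v$. The norm of the sum exceeds $x$ with probability at most $2p\exp\{-x^2/(2v+2Rx/3)\}$. For the summands $x_ix_i^T-\bar W$ we can take $R=C(p+\log N)$, and then $v\le CnR$. Taking $x$ to be a large multiple of $n\delta_N$ gives the second claim.

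Let $\nu$ be admissible with $\Psi(\nu)<\infty$. Then $E\|w\|^2\le2(p+\Psi)$. The prior has Gaussian tails, so the Donsker–Varadhan inequality gives $E\|\theta\|^2\le C(p+\mathcal I)\le CN(p+\Psi)$. On the exceptional event in (8), which is independent of $\theta$, we use $\|W_B-I\|\le N$ and $\|w\|^2\le CN^3(1+\|\theta\|^2)$. With the Cauchy–Schwarz inequality we obtain

$$E|w^T(W_B-I)w|+E|(G_B-\xi)^Tw|\le C\delta_N\{p+\Psi(\nu)\}. \tag{9}$$

*Step 3: a variational identity.* Let $\tilde M=\int e^F$, which is finite because $\ell_B$ is bounded above. Since $\theta$ is independent of $B$, the chain rule gives

$$\mathcal I(\nu)-E\ell_B=-\log\tilde M+\mathrm{KL}\{\nu(\theta)\,\|\,\nu_*(\theta)\}+E\,\mathrm{KL}\{\nu(\gamma\mid\theta,B,\xi)\,\|\,\pi(\gamma\mid\theta,B)\}. \tag{10}$$

So $\nu_*$ minimizes $p+2(\mathcal I-E\ell_B)/K$ over admissible laws. Also $\Psi(\nu_*)<\infty$, because $e^F$ has Gaussian tails. By (9) this functional differs from $\Psi$ by at most $C\delta_N(p+\Psi)$, which proves the lemma. ∎

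In the remaining proofs we fix an arbitrary sequence of datasets in $\mathcal E_N$. Probabilities then refer to the simulation, and we pass to subsequences freely.

### A.3. Proof of Theorem 1

*Step 1: tools for $a<\infty$.* Here $K\ge c\log N$, $(\log n)/K\to a$ and $\log(1/\lambda)\prec K$. By (7), replacing $\hat\beta$ by $\beta^*$ in (3) shifts $w$ by $o(p^{1/2})$. We make this replacement whenever $a<\infty$. Lemma 2 then gives

$$\Psi(\nu_*)\le\Psi(\nu)+o(p)\quad\text{whenever }\Psi(\nu)=O(p). \tag{11}$$

Our comparison laws have independent $\theta_j$ of two kinds.

- A *pinned* coordinate is uniform on an interval of length $n^{-1/2}/\log N$ with a bounded centre, and its indicator is a function of $\xi$. It contributes $a+o(1)$ to $2\mathcal I/K$.
- A *released* coordinate has $\gamma_j=0$ and $\theta_j\sim N(0,\sigma_0^2)$. It contributes $o(1)$.

Since $\Sigma$ has unit diagonal, replacing the pinned coordinates by their centres changes the distortion by $o(p)$.

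For lower bounds, let $\mathcal I_j$ be the divergence of the law of $\theta_j$ from its prior. The prior is a product, so $\mathcal I\ge\sum_j\mathcal I_j$. For any laws $P,Q$ and event $D$,

$$\mathrm{KL}(P\,\|\,Q)\ge P(D)\log\{1/Q(D)\}-\log2. \tag{12}$$

Suppose that $n^{1/2}|\theta_j|$, after a deterministic centring, converges in law in $[-\infty,\infty]$, and that the limit is finite with probability $\alpha$. The prior density is bounded, so (12) gives

$$\liminf2\mathcal I_j/K\ge a\alpha. \tag{13}$$

*Step 2: the scalar quantizer.* The variable $V$ has an increasing hazard rate. In the normal case this follows from log-concavity. In the folded case the log-density $-x^2/2+\log\cosh\mu x$ has zero slope at 0 and a decreasing second derivative, so it increases up to its mode and is concave afterwards, which suffices. Hence $E(V-x\mid V>x)$ decreases in $x$. It follows that $\tau(\mu)$ is unique, continuous and at most $|\mu|+1$. For large $|\mu|$ it is below $2|\mu|/3$, so $q(\mu)\to1$. In the plain case, taking $x=|\mu|$ shows that $q(\mu)>1/2$ exactly when $|\mu|>(2/\pi)^{1/2}$.

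For $|u|=2x$, with $u$ of the same sign as $\mu$,
$$E\min_{\gamma\in\Gamma}(\mu+Z-u\gamma)^2=1+\mu^2-4xE(V-x)_+ .$$
The opposite sign is strictly worse in the plain case with $\mu\neq0$, and equivalent otherwise. The derivative of $xE(V-x)_+$ is $P(V>x)\{E(V-x\mid V>x)-x\}$. So the least distortion is $1+\mu^2-h(\mu)$. It requires $|u|=2\tau(\mu)$, and any rule attaining it has $P(\gamma\ne0)=q(\mu)$. Also $h(0)>0$, and taking $u=\mu$ shows that $h(\mu)>\mu^2$ for $\mu\ne0$.

*Step 3: one coordinate.* Under $\nu_*$ put $u_j=n^{1/2}\theta_j$ and
$$\psi_j=E(\mu_j+\xi_j-u_j\gamma_j)^2+2\mathcal I_j/K,\qquad e(\mu)=1+\mu^2-\{h(\mu)-a\}_+\le1+a .$$
We claim that along any sequence $j=j_N$:

(a) $\liminf\{\psi_j-e(\mu_j)\}\ge0$;

(b) if $\psi_j-e(\mu_j)\to0$ and $|h(\mu_j)-a|\ge\eta$, then $\hat\pi_j-q(\mu_j)I\{h(\mu_j)>a\}\to0$.

We may assume that $\psi_j$ is bounded and that $\mu_j\to\mu\in[-\infty,\infty]$.

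Suppose $\mu$ is finite. Let $(u,Z,\gamma)$ be a limit in law of $(u_j,\xi_j,\gamma_j)$, with $u\in[-\infty,\infty]$, and let $\alpha=P(|u|<\infty)$. Then $u$ is independent of $Z$. Since the distortion is bounded, $\gamma=0$ whenever $u$ is infinite. Fatou's lemma, Step 2 and (13) give
$$\liminf\psi_j\ge1+\mu^2-\alpha\{h(\mu)-a\}\ge e(\mu).$$
If $h(\mu)<a$, equality throughout forces $\alpha=0$, so $\hat\pi_j\to0$. If $h(\mu)>a$, it forces $\alpha=1$ and an optimal quantizer almost surely, so $\hat\pi_j\to q(\mu)$.

Suppose $\mu$ is infinite. Bounded distortion implies that $\hat\pi_j\to1$ and that $v_j=|u_j|-|\mu_j|$ is tight. With probability tending to one the squared error is at least $\{\mathrm{sign}(\mu_j)\xi_j-v_j\}^2$, where $v_j$ is independent of $\xi_j$. So $\liminf\psi_j\ge1+a$ by (13), and the claim follows.

*Part (i).* If $h(\mu_j)>a$, pin coordinate $j$ at an optimal level of Step 2 and use the optimal rule. Otherwise release it. By (11),
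$$\sum_j\psi_j\le\Psi(\nu_*)\le\sum_je(\mu_j)+o(p).$$
By (a), the differences $\psi_j-e(\mu_j)$ are bounded below by $-o(1)$, uniformly in $j$. So all but $o(p)$ of them are uniformly $o(1)$, and (b) applies to these.

*Part (ii).* Redefine $u=\{n(1-\varrho)\}^{1/2}\theta$ and $\mu=\{n(1-\varrho)\}^{1/2}\beta^*$, which does not affect Step 3. Put
$$X=\mu+(1-\varrho)^{1/2}\Sigma^{-1/2}\xi=\mu+\xi-c_p\bar\xi\mathbf 1,$$
where $\bar\xi$ is the average of the $\xi_j$ and $0\le c_p\le1$. Then
$$\|\xi-w\|^2=\|X-u*\gamma\|^2+\frac{\varrho}{1-\varrho}\{\mathbf 1^T(X-u*\gamma)\}^2,\qquad E\|c_p\bar\xi\mathbf 1\|^2\le1 .$$
So $\sum\psi_j\le\Psi(\nu_*)+o(p)$ once $\Psi(\nu_*)=O(p)$. It remains to find a comparison law with $\Psi\le p\,e(0)+o(p)$.

Pin each true variable at $u_j=\mu_j$, with $\gamma_j=1$. Reserve $2k$ null variables, where $k=\lceil p^{2/3}\rceil$, and pin $k$ of them at $u_j=1$ and $k$ at $u_j=-1$. Treat the other null variables as in part (i), with $\gamma_j$ a function of $\xi_j$ and with the signs of the levels alternating.

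Let $J$ be $\mathbf 1^TX$ minus the sum of $u_j\gamma_j$ over the unreserved coordinates. It is a sum of $p$ independent terms with bounded fourth moments, and its mean is $O(1)$, so $EJ^4=O(p^2)$. Choose the reserved indicators so that their contribution is the integer in $[-k,k]$ nearest to $J$. Then
$$E\{\mathbf 1^T(X-u*\gamma)\}^2\le1+EJ^4/k^2=o(p).$$
The true and reserved coordinates number $o(p)$ and otherwise cost $O(1)$ each. The argument of part (i) completes the proof. ∎

### A.4. Proof of Theorem 2

*Parts (i) and (ii) for $a<\infty$.* Let $s=|S_*|$ and $\chi(A)=a|A|-H_A$. Pin the coordinates in $S_*\cup A$ at $\beta^*+n^{-1/2}(v+u)$, with $(v,u)$ nearly optimal in (5), and release the rest. By (11),

$$\limsup\Psi(\nu_*)\le p+as+\min_A\chi(A). \tag{14}$$

In particular $n^{1/2}(\theta*\gamma-\beta^*)$ is tight. With probability tending to one, each $\theta_j\gamma_j$ with $j\in S_*$ therefore has the sign of $\beta_j^*$, and this determines $\gamma_j$ from $\theta_j$. So the $S_*$-part of $n^{1/2}(\theta*\gamma-\beta^*)$ agrees, with probability tending to one, with a tight function $v$ of $\theta$.

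Let $u_j=n^{1/2}\theta_j$ for $j\notin S_*$, and pass to a limit in law of $(v,u,\xi,\gamma)$, allowing infinite $u_j$. In the limit $(v,u)$ is independent of $\xi$. The null indicators vanish outside the random set $A=\{j\notin S_*:|u_j|<\infty\}$. Let $D$ be any set of null variables with $\hat\pi_j\to0$ for all $j\in D$. Fatou's lemma and (13) give
$$\liminf\Psi(\nu_*)\ge p+as+E\chi(A\setminus D).$$
By (14), $A\setminus D$ almost surely minimizes $\chi$.

If $a>a_*$, the only minimizer is $\emptyset$. Taking $D=\emptyset$ gives $A=\emptyset$, which proves (i). If $a<a_*$, then $\emptyset$ is not a minimizer, so $D=S_*^c$ is impossible along any subsequence. This proves the first claim of (ii).

For the second claim it suffices to show that, with $\varsigma^2=1/(\Sigma^{-1})_{jj}$,
$$H_{A\cup\{j\}}\ge H_A+\varsigma^2h(0)\qquad(j\notin A),$$
since every minimizer of $\chi$ then contains $j$. The $j$th column $d$ of $\Sigma^{1/2}$ is a unit vector at distance $\varsigma$ from the span of the other columns. For a codebook based on $A$, the nearest codeword $w$ depends only on the projection of $\xi$ on that span. So $d^T(\xi-w)=\varsigma Z+R$ with $R$ independent of $Z$.

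Adding variable $j$ at level $u>0$ lowers the distortion by at least $E(2u|\varsigma Z+R|-u^2)_+$ in the signed case. In the plain case one of the levels $\pm u$ achieves at least half of this. The expectation can only decrease if $R$ is replaced by 0, and the choice $u=2\varsigma\tau(0)$ gives the bound.

*Part (i) for $a=\infty$.* We record two facts that hold uniformly over bounded $\beta^*$. Let $\ell=E_B\ell_B$, which is the full-data log-likelihood. Let $M_S$ be the total mass of $\pi(\theta,\gamma)e^{\ell(\theta*\gamma)}$ on model $S$, and put $M=\sum_SM_S$. Let $\hat\ell_S$ be the maximum of $\ell$ under model $S$. The maximizers are bounded, so Gaussian integration gives, as in Schwarz (1978),

$$\pi(S\mid X_N)=M_S/M,\qquad M_S\asymp N^{-|S|/2}\exp\hat\ell_S. \tag{15}$$

Next let $K\prec\log N$. Compare $\nu_*$ with the law that includes every variable and makes $\theta$ uniform on a cube of side $N^{-1/2}$ about $\hat\beta$. Lemma 2 gives $K\Psi(\nu_*)=O(\log N)$. By (10) and Jensen's inequality, $\mathcal I(\nu_*)-E\ell_B=-\log\tilde M\le-\log M$. For the laws of $(\theta,\gamma)$, convexity and (7)–(9) therefore give

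$$\begin{aligned}\mathrm{KL}(\nu_*\,\|\,\pi_*)&\le\mathcal I(\nu_*)-E\ell+\log M\le E(\ell_B-\ell)\\&=KE\{G_B^Tw-w^T(W_B-\bar W)w/2\}\\&\le C(K\log N)^{1/2}+C\delta_N\log N\prec\log N .\end{aligned} \tag{16}$$

By (12), every event of posterior probability at most $N^{-c}$ has $\nu_*$-probability $o(1)$. For fixed $\beta^*$ we have $\hat\ell_{S_*}\ge-C(\log N)^{1/2}$. Also $\hat\ell_S\le0$ for all $S$, and $\hat\ell_S\le-cN$ if $S\not\supseteq S_*$. So (15) gives $\pi(S_*\mid X_N)\ge1-N^{-1/4}$, and $\hat\pi(S_*)\to1$.

*Part (iii).* Taking $A=\{j\}$ and $v=0$ gives $a_*\ge h(0)$. If $\Sigma=I_p$, then (5) separates over coordinates and $H_A=|A|h(0)$.

For the upper bound let $k=|A|$. The codebook has at most $|\Gamma|^k$ points and lies in an affine subspace of dimension $k$. The orthogonal directions contribute distortion at least $p-k$. By Shannon's (1959) bound, quantizing $N(0,I_k)$ with $e^{kR}$ points incurs distortion at least $ke^{-2R}$. Hence $H_A\le k(1-|\Gamma|^{-2})$. ∎

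### A.5. Proof of Theorem 3

*Step 1: a good set.* Until the last paragraph assume $K\prec\log N$, and put $L=(\log N/K)^{1/2}\to\infty$. Then $\delta_N=N^{-1/2+o(1)}$. Replace $x_i$ by $\bar W^{-1/2}x_i$ and $w$ by $\bar W^{1/2}w$. This preserves $\ell_B$ and (8), and makes $\ell=-K\|w\|^2/2$ exactly.

Write $w_S$ for the value of $w$ under model $S$, and let $f(\theta,S)=\pi(\theta,\gamma_S)\exp(-K\|w_S\|^2/2)$. As $\theta$ varies, $w_S$ ranges over a translate of a linear subspace $\mathcal V_S$. Decompose $w_S=\hat w_S+e_S$, with $e_S\in\mathcal V_S$ and $\hat w_S\perp\mathcal V_S$. Then $\hat\ell_S=-K\|\hat w_S\|^2/2$.

Fix $0<\eta<1/8$, and let $\mathcal G$ be the set of $(\theta,S)$ such that
$$M_S\ge N^{-\eta^2}M,\qquad\|e_S\|\le\eta L,\qquad|\theta_j-\hat\beta_j|\ge N^{-1/4}\ \text{ and }\ \theta_j^2\le\log N\quad(j\notin S).$$
Under the posterior given $S$, the density of $K^{1/2}e_S$ is at most a constant times the standard normal density on $\mathcal V_S$, and the excluded $\theta_j$ are $N(0,\sigma_0^2)$. So $\pi_*(\mathcal G^c)\le N^{-c}$, and $\nu_*(\mathcal G)\to1$ by (12) and (16). The full model gives $M\ge cN^{-p/2}$. Hence on $\mathcal G$ we have $\|w_S\|=O(L)$, and the included $\theta_j$ are bounded.

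Let $Y_{S'}$ be the log posterior odds of $S'$ against $S$ given $(\theta,B)$, and define
$$\Lambda(\theta,S)=F(\theta)-\log f(\theta,S)=-E_B\log\pi(\gamma_S\mid\theta,B)=E_B\log\Big(1+\sum_{S'\ne S}e^{Y_{S'}}\Big).$$
The density of $\nu_*$ is $\tilde M^{-1}fe^{\Lambda}E_B\pi(\gamma_S\mid\theta,B)$. By Jensen's inequality,

$$f/\tilde M\le\nu_*(\theta,S)\le e^{\Lambda}f/\tilde M. \tag{17}$$

*Step 2: bounding $\Lambda$.* Fix $(\theta,S)\in\mathcal G$ and $S'\ne S$, and put $d=w_{S'}-w_S$. Then

$$Y_{S'}=\log\frac{\pi(\theta,\gamma_{S'})}{\pi(\theta,\gamma_S)}+K(G_B^Td-d^TW_Bw_S-d^TW_Bd/2). \tag{18}$$

If $S'\not\subseteq S$, the definition of $\mathcal G$ gives $K\|d\|^2\ge cN^{1/2}$. Also $\|w_S\|\prec\|d\|$, and the prior term is $O(\log N)$.

If $S'\subsetneq S$, the prior term is $O(1)$ and $d\in\mathcal V_S$. From $M_{S'}\le N^{\eta^2}M_S$ and (15),
$$\|e_S+d\|^2=\|w_{S'}\|^2-\|\hat w_S\|^2\ge\|\hat w_{S'}\|^2-\|\hat w_S\|^2\ge(1-3\eta^2)L^2 .$$
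Hence $\|d\|\ge(1-2\eta)L$ and $|d^Tw_S|=|d^Te_S|\le3\eta\|d\|^2/2$.

In both cases, when $\|W_B-I\|\le C\delta_N$ and $N$ is large,
$$Y_{S'}\le K\{G_B^Td-(1/2-2\eta)\|d\|^2\}.$$
The remaining event has probability at most $N^{-10}$, and $|Y_{S'}|\le N^2$ always. Apply $\log(1+e^y)\le e^{-R}+(y+R)_+$ with $R=\eta K\|d\|^2\to\infty$. With $Z=\xi^Td/\|d\|$,

$$\begin{aligned}E\log(1+e^{Y_{S'}})&\le K\|d\|\big[E\{Z-(1/2-4\eta)\|d\|\}_++E(\|G_B-\xi\|-\eta\|d\|)_+\big]+o(1)\\&\le K\|d\|\,\phi\{(1/2-4\eta)\|d\|\}+CK\delta_N^2/\eta+o(1).\end{aligned} \tag{19}$$

The right side is uniformly $o(1)$ when $S'\not\subseteq S$. Moreover, $\Lambda$ is at most the sum of (19) over $S'$.

*Part (i).* Here $L^2\ge(8+c)\log\log N$ and $K\le\log N$. For $S'\subsetneq S$, the first term in (19) is at most
$$L\log N\,\exp\{-(1/2-4\eta)^2(1-2\eta)^2L^2/2\},$$
which tends to zero if $\eta$ is small enough. Thus $\Lambda\to0$ uniformly on $\mathcal G$. By (17), the density ratio $\nu_*/\pi_*$ equals $\{1+o(1)\}M/\tilde M$ there. Both laws give $\mathcal G$ probability tending to one, so their total variation distance tends to zero. All bounds are uniform in $\beta^*$.

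*Part (ii).* By passing to subsequences we may assume $n\log N/N\to a\in[0,\infty]$.

Suppose $a=\infty$, so that Steps 1 and 2 apply, and $L^2\le(8-c)\log\log N$. The difference $\hat\beta-\beta^*$ is $o(1)$ and does not depend on $\beta^*$, so we may choose $\beta^*$ to make $\hat\beta=(\log N/N)^{1/2}(1,0,\dots,0)^T$. By (15), $M_\emptyset\asymp M\asymp N^{-1/2}$. Hence $\pi(\emptyset\mid X_N)$ is bounded away from zero.

Take $S=\{1\}$ and $S'=\emptyset$. Consider the box given by $|\theta_1-\hat\beta_1|\le N^{-1/2}$ and $|\theta_j|\le1$ for $j>1$. The integral of $f(\cdot,S)$ over it is of order $M$. On the box, $\|w_S\|=O(1)$ and $\|d\|=\{1+o(1)\}L$. By (8) and (18), uniformly on the box,
$$\Lambda(\theta,S)\ge KP(Y_\emptyset\ge K)\ge K\big[\bar\Phi\{(1/2+o(1))L\}-C\delta_N^2\big]\ge(\log N)^{c/8-o(1)}\to\infty .$$
Therefore $\tilde M/M\to\infty$. The empty model has no proper submodel, so $\Lambda(\theta,\emptyset)\to0$ uniformly on $\mathcal G$ by Step 2. By (17), $\hat\pi(\emptyset)\le2M_\emptyset/\tilde M+o(1)\to0$. Thus $d_N$ does not tend to zero.

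Suppose finally that $a<\infty$, and take $\beta^*=n^{-1/2}(\mu,0,\dots,0)^T$ with $\mu^2=a+1$. Then $K\mu^2\ge(1+c)\log N$. By (7), $\hat\ell_{\{1\}}\ge-C(\log N)^{1/2}$, $\hat\ell_\emptyset=-\{1+o(1)\}K\mu^2/2$, and $\hat\ell_{\{j\}}\le-cK$ for $j>1$. So $\pi(\{1\}\mid X_N)\to1$ by (15). If also $\hat\pi(\{1\})\to1$, then $w$ agrees with a function of $\theta$ with probability tending to one. Pinning the first coordinate optimally and releasing the rest gives, by (11),
$$\limsup\Psi(\nu_*)\le p+a+\mu^2-h(\mu)<p+a .$$
In particular $w$ is tight, and then Fatou's lemma and (13) give $\liminf\Psi(\nu_*)\ge p+a$. This contradiction shows that $d_N$ cannot tend to zero along any subsequence. ∎

### A.6. Proof of Proposition 1

Put $u=n^{1/2}\theta$ and $X_B=n^{-1/2}\sum_{i\in B}y_iz_i$. By (7) and (8), $X_B-\xi\to0$ and $W_B\to1$ in $L^2$. For bounded $u$, the log odds of inclusion are $Y=K\{uX_B-u^2W_B/2+o(1)\}$. Given $B$, a birth occurs with probability $\alpha_b=\min(\omega_b,\omega_de^Y)$, and a death with probability $\alpha_d=\min(\omega_d,\omega_be^{-Y})$.

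For frozen $u$, the stationary inclusion probability is $Q_N=E\alpha_b/(E\alpha_b+E\alpha_d)$. Given the current mini-batch it is $Q_B=(1-Q_N)\alpha_b+Q_N(1-\alpha_d)$. By Section A.1, the long-run frequency is the mean of $Q_N(u)$ under the density proportional to $\exp\{KU_N(u)\}$, where $U_N(0)=0$ and
$$U_N'(u)=E\{Q_B(X_B-uW_B)\}-\frac uN\Big(\frac{Q_N}{\sigma_1^2}+\frac{1-Q_N}{\sigma_0^2}\Big).$$

For $u=2x>0$, the probabilities $\alpha_b$ and $\alpha_d$ approach $\omega_bI(\xi>x)$ and $\omega_dI(\xi<x)$. Hence, locally uniformly,
$$Q_N\to\frac{\omega_b\bar\Phi(x)}{\omega_b\bar\Phi(x)+\omega_d\Phi(x)},\qquad U_N'(u)\to U'(u)=\frac{\omega_b\{\omega_d\phi(x)-2x\bar\Phi(x)\}}{\omega_b\bar\Phi(x)+\omega_d\Phi(x)} .$$
Negative $u$ is symmetric, and $U_N'$ is uniformly bounded on bounded sets. So $U_N$ converges locally uniformly to an even function $U$. The ratio
$$x\bar\Phi(x)/\phi(x)=\int_0^\infty e^{-s-s^2/(2x^2)}ds$$
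increases strictly from 0 to 1. Thus $\tau$ is unique, and $U$ increases on $(0,2\tau)$ and decreases afterwards.

It remains to control the tails. For $u>0$ we have $U_N'(u)\le E(X_B-uW_B)_+-cu/N$. The integral of $(X_B-uW_B)_+$ over $u>R$ is at most $(X_B-R/2)_+^2$ when $W_B\ge1/2$. By the Cauchy–Schwarz inequality it is always at most $\sum_{i\in B}y_i^2/2\le Cn\log N$. So (8) gives, for $u\ge R\ge4\tau$,
$$U_N(u)\le U(4\tau)+E(Z-R/2)_+^2+o(1)-c(u^2-R^2)/N,$$
and likewise for negative $u$.

Take $R$ large. Outside any fixed neighbourhood of $\pm2\tau$, the integral of $e^{KU_N}$ is then at most $Cn^{1/2}\exp[K\{U(2\tau)-c\}]$. The whole integral is at least $\exp[K\{U(2\tau)-o(1)\}]$. Since $\log N\prec K$, the density concentrates at $\pm2\tau$, and the result follows. ∎
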